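# How Much Does K-Step Lookahead Lose on a Random MDP? A Sharp Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

K-step lookahead policies are a convenient learning target in non-episodic reinforcement learning, but in the worst case they lose a constant reward per step. Xu and Gan (2026) observed that on randomly generated MDPs two steps of lookahead already collect about 95% of the optimal reward. We ask how the loss on a random MDP depends on $K$. Suppose each action spreads a fixed probability vector $p$ over random successors, and the mean rewards are Gaussian or similarly log-concave. We prove that the loss per step is $\Theta(\rho^K)$ with $\rho=\sum_i p_i^2$, and that no rule seeing only $K$ steps ahead improves on this by more than a constant factor. For a much wider class, including the Gamma–Dirichlet generator of Xu and Gan, we prove that the loss is exponentially small in $K$. The bounds need no discounting. With high probability they hold for all initial states and horizons, up to an additive $\log^3 S$ for $S$ states.

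## 1 Introduction

An agent with a single trajectory cannot in general learn the full-horizon optimal policy. Xu and Gan (2026) therefore propose to learn a policy that ranks actions by their optimal $K$-step return, and either takes the best action or takes any action above a threshold. This pays off only if the target policy is itself good.

Their evidence on this point is mixed. For every $K$ they construct an MDP on which the loss is linear in the horizon $T$, with a slope that does not decay in $K$. Yet on their two families of random MDPs, one-step lookahead earns 0.75 and 0.80 of the optimum, and two-step lookahead earns 0.96 and 0.94. This suggests an average-case question: **what does each further step of lookahead buy on a random MDP?**

We give three results.

- **A sharp rate (Theorem 3.1).** For a fixed transition profile $p$, the greedy policy loses $\Theta(\rho^K)$ per step, where $\rho=\sum_ip_i^2$. The base $\rho$ does not depend on the number of actions. The lower bound holds for every rule of depth $K$.
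- **Exponential decay in general (Theorem 3.2).** The loss per step is $O(\lambda^K)$ for some $\lambda<1$. This allows unbounded rewards and transition rows that are dense or arbitrarily close to deterministic.
- **The role of the threshold (Corollary 3.3).** High thresholds inherit the guarantee. Thresholds that satisfy the good-action assumption of Xu and Gan make the policy almost uniformly random.

### 1.1 Additional Related Work

**Rolling-Horizon Bounds.** Classical error bounds rely on discounting or a uniform ergodicity condition (Hernández-Lerma and Lasserre, 1990). Sparse sampling is independent of $S$, but its depth depends on the discount factor (Kearns et al., 2002). Recent bounds for variants of undiscounted value iteration decay like $1/K$, with instance-dependent factors (Zurek and Chen, 2025). Farahmand (2011) showed that policy loss can be much smaller than value error when near-ties are rare and a concentrability condition holds. We use the same effect, but prove the required control of near-ties along the policy's own trajectory.

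**Search on Random Trees.** With deterministic transitions, the problem becomes search in a branching random walk (Karp and Pearl, 1983; Aldous, 1992). For Bernoulli rewards of mean below $1/2$ on a binary tree, loss $\varepsilon$ requires $\exp(c\varepsilon^{-1/2})$ queries per step (Pemantle, 2009). In the setting of Theorem 3.1, polynomially many queries in $1/\varepsilon$ suffice.

**Correlation Decay.** Our tree recursion is a max-type distributional recursion in the sense of Aldous and Bandyopadhyay (2005). Gamarnik et al. (2014) obtain near-optimal local algorithms for static decision networks, under conditions relating the degree to the reward distribution. We need no such relation. We know of no earlier rate for lookahead policies on large undiscounted random MDPs with stochastic transitions.

## 2 Problem Setup: Random Finite-Horizon MDPs

Fix $A\ge2$ actions, a real random variable $R$, and a random probability vector $p=(p_1,p_2,\dots)$. Each state-action pair $(s,a)$ receives three independent objects:

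- a mean reward $R_{s,a}$ distributed as $R$;
- weights $(p_{s,a,i})_i$ distributed as $p$;
- i.i.d. uniform successors $u_{s,a,i}\in\{1,\dots,S\}$.

Different pairs are independent. The transition operator is $P_af(s)=\sum_ip_{s,a,i}f(u_{s,a,i})$. "With high probability" (w.h.p.) means with probability tending to one as $S\to\infty$.

We index values by the number of remaining steps:
$$V_0=0,\qquad Q_n(s,a)=R_{s,a}+P_aV_{n-1}(s),\qquad V_n(s)=\max_aQ_n(s,a).$$
The loss of a policy is
$$\mathrm{Loss}^\pi_T(s)=V_T(s)-\mathbb E_\pi\Big[\sum_{t<T}R_{s_t,a_t}\,\Big|\,s_0=s\Big].$$

The *greedy policy* $\pi^K$ maximizes $Q_K(s,\cdot)$, breaking ties by index. The *thresholding policy* $\pi^{K,\gamma}$ picks uniformly among the actions with $Q_K(s,a)\ge\gamma_t$, and is greedy if there are none. Xu and Gan shorten the lookahead in the last $K$ steps. Under our assumptions this changes the total reward by $O(\log S)$ w.h.p., so we ignore it.

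**Definition 2.1 (Depth-K Rule).** The *unrolling* of $s$ is the tree of all paths from $s$ along edges of positive weight. Each node is *marked* with the rewards and weights of the state it reaches. A *depth-$K$ rule* is a policy whose action distribution at $s$ is a fixed measurable function of the marks at depths $0,\dots,K-1$.

Greedy and constant-threshold policies are depth-$K$ rules.

**Assumption 2.2 (General Ensemble).**

(a) For some $C,\beta>0$ and all $q,k\ge1$, we have $\mathbb E\sum_ip_i^q\le Cq^{-\beta}$ and $\mathbb E\sum_{i>k}p_i\le Ce^{-\beta k}$.

(b) $R$ has a density that is positive and continuous on an open interval $I$ and zero elsewhere. Also $\mathbb Ee^{c|R|}<\infty$ for some $c>0$.

If $p$ has the stick-breaking law with parameter $\theta$, each transition row is exactly $\mathrm{Dirichlet}(\theta/S,\dots,\theta/S)$ (Sethuraman, 1994). The two expectations in (a) are then $\Gamma(q)\Gamma(\theta+1)/\Gamma(q+\theta)$ and $(\theta/(1+\theta))^k$, so (a) holds. Xu and Gan use $\mathrm{Gamma}(1/2,1)$ rewards and normalize Gamma variables of shape $1/S$, which is the case $\theta=1$. Garnet-type models (Archibald et al., 1995) with uniform or Gaussian rewards are also covered, when at least two successors are drawn with replacement.

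**Assumption 2.3 (Fixed Profile).** The vector $p=(p_1,\dots,p_b)$ is deterministic, with $2\le b<\infty$ positive entries. The density of $R$ is $e^{-U}$, where $U\in C^2$ and $m\le U''\le2m$ for some $m>0$.

This includes Gaussian rewards and implies Assumption 2.2.

### 2.1 Why Mixing Does Not Settle the Question

Under Assumption 2.3, two typical states have no common descendant within $c\log S$ steps. Contraction arguments based on coupling trajectories therefore give nothing for fixed $K$. Moreover, a policy chooses which states it visits, so errors that are small at a typical state could be large along its trajectory.

## 3 The Loss of K-Step Lookahead

The constants below depend only on $A$ and the laws of $R$ and $p$.

### 3.1 The Sharp Rate

**Theorem 3.1.** Under Assumption 2.3, let $\rho=\sum_ip_i^2$. There are $c,C>0$ such that the following hold for every $K\ge1$.

(i) W.h.p., $\mathrm{Loss}^{\pi^K}_T(s)\le C\rho^KT+\log^3S$ for all $s$ and $T$.

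(ii) For every depth-$K$ rule $\pi$, w.h.p., $\mathrm{Loss}^{\pi}_T(s)\ge c\rho^KT-\log^3S$ for all $s$ and $T$.

Thus depth $\log(1/\varepsilon)/\log(1/\rho)+O(1)$ is necessary and sufficient for a long-run loss of $\varepsilon$ per step.

The proof is in Appendix B. The first unseen rewards enter a plan's value with weights whose squares sum to $\rho^K$. They perturb the comparison between actions by about $\rho^{K/2}$. Mistakes therefore occur at a fraction $\rho^{K/2}$ of the steps, and each costs about $\rho^{K/2}$. To count mistakes along the actual trajectory, we use a monotonicity property: raising a reward at a node can only attract the greedy policy to that node.

### 3.2 General Ensembles and Thresholds

**Theorem 3.2.** Under Assumption 2.2, there are $C>0$ and $\lambda<1$ such that for every $K\ge1$, w.h.p.,
$$\mathrm{Loss}^{\pi^K}_T(s)\le C\lambda^KT+\log^3S\qquad\text{for all }s\text{ and }T.$$

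The proof (Appendix C) shows that the values met along an optimal plan forget the terminal condition exponentially fast.

**Corollary 3.3.** Under Assumption 2.2, fix $K$, and let $v_K$ be the mean of $V_K$ on a tree with independent marks.

(a) Fix $x,r>0$. W.h.p., every schedule with all $\gamma_t\ge v_K+x$ has loss at most $(C\lambda^K+C_rx^{-r})T+\log^3S$, for all $s$ and $T$.

(b) Fix $\varepsilon>0$. W.h.p., under every schedule with all $\gamma_t\le\min_sV_K(s)$, the policy $\pi^{K,\gamma}$ is uniform over *all* actions except on at most $\varepsilon T+\log^3S$ steps in expectation.

The condition in (b) is Assumption 4.1 of Xu and Gan, under which their regret bounds are stated. On large random MDPs, a useful state-independent threshold must violate it.

**Remark 3.4 (Scope).** We hold $A$ and $K$ fixed as $S$ grows and do not optimize constants, so the theorems do not predict the particular ratios quoted in Section 1. The lower bound concerns memoryless rules and does not cover a learner that maps the whole MDP. We do not identify the best $\lambda$ for random weights.

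## 4 Conclusion

On large random MDPs, the loss of lookahead decays exponentially in its depth, long before the dynamics mix. In the fixed-profile model the rate is $\sum_ip_i^2$, and greedy planning is optimal up to a constant among rules of the same depth. The exact rate for Dirichlet rows remains open, because there the optimal plan also selects among weight vectors.

## A Technical Details Shared by Both Theorems

The *random tree* has the shape of an unrolling, with independent marks at all nodes. For a function $f$ of the tree, $f(v)$ is its value on the subtree at node $v$, and $f(s)$ is its value on the unrolling of state $s$. The quantities $\mathbb Ef$ and $\|f\|_q$ refer to the random tree. We use the following notation.

- $|v|$ is the depth of $v$, and $w(v)$ is the product of the weights leading to $v$.
- $\mathcal F_k$ is generated by the marks at depths less than $k$.
- $R_a$ are the root rewards, and $Z=\max_aR_a$.
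- $\mathcal Mf=\max_aP_af$, so $\mathcal M^jf$ is the largest expectation of $f(s_j)$ over all policies.
- $\kappa_q=A\,\mathbb E\sum_ip_i^q$, so $\mathbb E\sum_{|v|=j}w(v)^q=\kappa_q^j$.

Constants $c,C$ may change between lines and may depend on a moment order $q$.

### A.1 No Policy Can Concentrate on Rare States

**Lemma A.1.** Let $q\ge2$ be an integer with $\kappa_q\le1/4$, and put $B_q=2qA/\kappa_q$. For $f\ge0$ and $j\ge0$,
$$\mathbb E\big(\mathcal M^jf-B_q\|f\|_q\big)_+^q\le(2\kappa_q)^j\|f\|_q^q.$$
In particular, $\sup_j\|\mathcal M^jf\|_q\le(B_q+1)\|f\|_q$.

*Proof.* Suppose $\|f\|_q\le1$ and put $x=A/\kappa_q$. Let $F_i$ be the values of $(f-x)_+$ at the successors of one action. They are independent of each other and of the weights. They satisfy $\mathbb EF_i^q\le1$, and $\mathbb EF_i^k\le1/x$ for $1\le k<q$. Expanding the power gives
$$\mathbb E(P_af-x)_+^q\le\mathbb E\Big(\sum_ip_iF_i\Big)^q\le\mathbb E\sum_ip_i^q+1/x.$$
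Sum over actions and rescale. With $\eta=(2\kappa_q)^{1/q}$,
$$\|f\|_q\le y\quad\Longrightarrow\quad\|(\mathcal Mf-Ay/\kappa_q)_+\|_q\le\eta y.\tag{1}$$
Apply (1) repeatedly to the positive part. The subtracted constants form a geometric series with ratio $\eta$, and $1-\eta\ge1/(2q)$. ∎

Fix an integer $q_0\geq2$ with $\kappa_{q_0}<1/4$, and write $\|f\|_*=B_{q_0}\|f\|_{q_0}$.

Call $f$ *admissible* if it is a Lipschitz function of finitely many $Q_k(\cdot,a)$. Under Assumption 2.3, we also admit every measurable function of finitely many levels that is bounded in absolute value by a constant times one plus the largest absolute reward in those levels.

Write $\Sigma^\pi f=\mathbb E_\pi\sum_{t<T}f(s_t)$ in the finite MDP. Write $X\preceq Y$ if, for every $\varepsilon>0$, w.h.p. $X\le Y+\varepsilon T+O(\log^2S)$ for all $s_0$ and $T$.

**Lemma A.2.** If $f\ge0$ is admissible, then $\Sigma^\pi f\preceq\|f\|_*T$, simultaneously for all policies.

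*Proof.* W.h.p. all rewards are $O(\log S)$, so we may cap $f$ at $O(\log S)$. Set
$$L=\lceil\log S/\sqrt{\log\log S}\,\rceil,\qquad q=\lceil L^{1/4}\rceil,\qquad l_0=\lfloor L/3\rfloor.$$
Assumption 2.2(a) gives $(e\kappa_q)^{l_0}=o(1/S)$. Since $\max_s\mathcal M^jf(s)$ is nonincreasing in $j$, it suffices to prove that $\max_s\mathcal M^{3L}f(s)\le\|f\|_*+\varepsilon+o(1)$ w.h.p.

*Step 1: truncation.* In each row, take the first $N$ with $\sum_{i>N}p_i\le\log^{-3}S$, and move that mass to index $N+1$. Under Assumption 2.3 this changes nothing for large $S$. Otherwise $f$ is Lipschitz in the $Q_k$, so $\mathcal M^{3L}f(s)$ changes by $O(L\log^{-2}S)=o(1)$ and $\|f\|_*$ changes by $o(1)$. Also $\kappa_q$ increases by at most $A\log^{-3q}S$. We work with the truncated model, in which $\|N\|_{20}=O(\log\log S)$.

*Step 2: the tree.* Let $h=(\mathcal M^Lf-\|f\|_*)_+$. Lemma A.1 gives $\mathbb Eh^{q_0}=O(2^{-L})$, and so $\|h\|_q=O(2^{-L/q}\log S)$. Since $\kappa_q\ge(\mathbb E\max_ip_i)^q$, we have $B_q=e^{O(q)}$ and $B_q\|h\|_q\to0$. Lemma A.1 with exponent $q$ now gives
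$$\mathbb P(\mathcal M^{2L}f>\|f\|_*+\varepsilon)\le\mathbb P(\mathcal M^Lh>\varepsilon)\le(2\kappa_q)^L=o(1/S).$$
Call a state *clean* if no state repeats in its unrolling up to depth $3L$. Breadth-first exploration can be coupled with the random tree until the first repeat. By a union bound, w.h.p. every clean state has $\mathcal M^{2L}f\le\|f\|_*+\varepsilon$.

*Step 3: at most one exceptional path.* The size of the random tree up to depth $4L$ has $L^{20}$ norm at most $(C\log\log S)^{4L}=S^{o(1)}$. It therefore exceeds $S^{1/10}$ with probability $o(1/S)$. Among $S^{1/10}$ explored edges, two point to already seen states with probability $O(S^{-8/5})$. So w.h.p., from every $s$, the graph explored to depth $4L$ is an out-tree plus at most one extra edge.

Any unclean state within $L$ steps of $s$ can reach the tail of the extra edge in this graph. The states that can do so are the tail and its tree ancestors. Each of them has at most one edge leading into this set. Hence at most one path of length $L$ from $s$ ends at an unclean state. If this path repeats a state, it keeps circling one simple cycle.

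*Step 4: its weight.* The expected sum of $w^q$ over all paths whose $l_0$ edges leave distinct states is at most $S\kappa_q^{l_0}$. Over simple cycles of length $l$, it is at most $\kappa_q^l$. Apply Markov's inequality. Except with probability $S(e\kappa_q)^{l_0}+\sum_{l\ge1}(e\kappa_q)^l=o(1)$, all these paths have weight at most $e^{-l_0/q}$ and all $l$-cycles have weight at most $e^{-l/q}$.

The exceptional path either starts with such a path, or spends at least $l_0$ steps on full turns of a cycle. Its weight is thus at most $e^{-l_0/q}=o(1/\log S)$. All other paths of length $L$ end at clean states, which proves the required bound. ∎

In particular, an almost sure inequality between admissible functions on the tree carries over to their sums $\Sigma^\pi$ in the sense of $\preceq$.

Define the gap $G_n(s,a)=V_n(s)-Q_n(s,a)$, the increment $D_n=V_n-V_{n-1}$, and $e_n=\|D_n-\mathbb ED_n\|_*$.

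**Lemma A.3.** For each $n$, simultaneously for all policies,
$$\Big|\mathrm{Loss}^\pi_T-\mathbb E_\pi\sum_{t<T}G_n(s_t,a_t)\Big|\preceq2e_nT.$$

*Proof.* We have $R_{s,a}=D_n(s)-G_n(s,a)+V_{n-1}(s)-P_aV_{n-1}(s)$. The last two terms telescope in expectation. By Lemma A.2, the reward of $\pi$ differs from $T\,\mathbb ED_n-\mathbb E_\pi\sum_tG_n$ by an amount $\preceq e_nT$. The gap is nonnegative and vanishes under $\pi^n$, so also $|V_T-T\,\mathbb ED_n|\preceq e_nT$. ∎

### A.2 Interpolating Between Consecutive Depths

For $z\in[0,1]$, let $X_0=zZ$ and $X_n=\max_a(R_a+P_aX_{n-1})$. Then $X_n=V_n$ at $z=0$ and $X_n=V_{n+1}$ at $z=1$.

For fixed $z$ there are almost surely no ties. Set $\mu(v)=w(v)$ if all actions leading to $v$ are maximizers in the recursion for $X_n$, and $\mu(v)=0$ otherwise. The derivative in $z$ satisfies $\dot X_0=Z$ and
$$\dot X_n=\sum_{|v|=d}\mu(v)\dot X_{n-d}(v),\qquad|\dot X_n|\le\mathcal M^n|Z|,\qquad D_{n+1}=\int_0^1\dot X_n\,dz.\tag{2}$$
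By Lemma A.1, $\dot X_n$ and $D_n$ are bounded in every $L^q$. All later estimates are uniform in $z\in(0,1]$.

Put $Y_n=X_n-\mathbb EX_n$, $g_n=\mathbb EX_n-\mathbb EX_{n-1}$, and $\phi_n(y)=\mathbb E[\dot X_n\mid Y_n=y]$. We use two facts.

*Conditional independence.* Given $\mathcal F_d$ and the values $Y_{n-d}(v)$ at depth $d$, the $\mu(v)$ at that depth are determined. The subtrees are independent, each conditioned only on its own value.

*One-step recursion.* Let $Y^{(i)}$ be independent copies of $Y_{k-1}$. Put $W=\sum_ip_iY^{(i)}$ and $H_k(y)=A\,\mathbb P(R+W-g_k<y)^{A-1}$. Summing over the maximizing action gives, for bounded $\psi$,
$$\mathbb E[\phi_k(Y_k)\psi(Y_k)]=\mathbb E\Big[\sum_ip_i\phi_{k-1}(Y^{(i)})\,(H_k\psi)(R+W-g_k)\Big].\tag{3}$$
The same identity holds with $\phi_k$ and $\phi_{k-1}$ replaced by $1$.

## B Technical Details of Section 3.1

Rescale the rewards so that $1\le U''\le2$. Let $\widetilde{\mathcal M}$ be $\mathcal M$ with weights $p_i^2/\rho$. Lemma A.1 also applies to $\widetilde{\mathcal M}$ for large $q$.

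### B.1 The Size of the Unseen Future

**Lemma B.1.** For every $q$, $\|D_n-\mathbb ED_n\|_q\le C\rho^{n/2}$.

*Proof.* Say a variable has *parameter* $\sigma^2$ if its density is $e^{-\psi}$ with $\psi(x)-x^2/(2\sigma^2)$ convex. Parameters add under independent sums, and the centered variable has $L^q$ norm at most $C\sigma$ (Saumard and Wellner, 2014). Taking a maximum of i.i.d. copies preserves the parameter, since it multiplies the density by a constant times a power of the log-concave distribution function.

Thus $X_0$ has parameter $z^2$, and by induction every $X_k$ has parameter $1/(1-\rho)$. In (3), $W$ has parameter $\tau^2=\rho/(1-\rho)$. For $k=1$ we may take $\tau^2=\rho z^2$.

Let $e^{-\psi}$ be the density of $W$, and let $h(x)=\mathbb E[W\mid R+W=x]$. Under this conditional law, differentiation and integration by parts give
$$h'(x)=\mathrm{Cov}(W,-U'(x-W))\in[0,\,2\,\mathrm{Var}\,W],$$
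$$1-h'(x)=\mathrm{Cov}(W,\psi'(W))\ge\mathrm{Var}\,W/\tau^2.$$
Hence $h'\le2\tau^2/(1+2\tau^2)$. By (3),
$$\phi_k(y)=\mathbb E\Big[\sum_ip_i\phi_{k-1}(Y^{(i)})\,\Big|\,R+W=y+g_k\Big].$$

Efron's (1965) theorem states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. Apply it to $\sum_ip_i\big(\mathrm{Lip}(\phi_{k-1})Y^{(i)}\pm\phi_{k-1}(Y^{(i)})\big)$. This gives $\mathrm{Lip}(\phi_k)\le\mathrm{Lip}(\phi_{k-1})\sup h'$. Since $\mathrm{Lip}(\phi_0)=1/z$,
$$\mathrm{Lip}(\phi_k)\le2\ell^{k-1}\quad(k\ge1),\qquad\ell=\frac{2\rho}{1+\rho}<\sqrt\rho.$$
Together with $\phi_0(Y_0)=Z$, this shows $\|\phi_k(Y_k)-\mathbb E\dot X_k\|_q\le C\ell^k$ for all $k\geq0$.

Let $\zeta_k=P_{a^*}[\phi_{k-1}(Y_{k-1})]-\phi_k(Y_k)$, where $a^*$ is the maximizer in $X_k$. Then $\mathbb E[\zeta_k\mid Y_k]=0$ and $\|\zeta_k\|_q\le C\ell^k$. Telescoping gives
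$$\dot X_n=\phi_n(Y_n)+\sum_{d<n}\sum_{|v|=d}\mu(v)\zeta_{n-d}(v).$$
Each inner sum has conditionally independent centered terms, and $\sum_v\mu(v)^2\zeta_{n-d}(v)^2\le\rho^d\widetilde{\mathcal M}^d(\zeta_{n-d}^2)$. For large even $q$, the Marcinkiewicz–Zygmund inequality and Lemma A.1 bound its $L^q$ norm by $C\rho^{d/2}\ell^{n-d}$. Sum over $d$ and use (2). ∎

Write $\bar V_k=V_k-\mathbb EV_k$. By Lemma B.1, $\sup_k|\bar V_k|$ has all moments, and $\|\bar V_n-\bar V_k\|_q\le C\rho^{k/2}$ for $n\ge k$. The variable
$$\Delta_{k,n}=2\max_a|P_a(\bar V_{n-1}-\bar V_{k-1})|$$
does not involve the root rewards, and
$$|G_n-G_k|\le\Delta_{k,n},\qquad\|\Delta_{k,n}\|_q\le C\rho^{k/2}.\tag{4}$$

The *margin* of $Q_k$ is the difference between its two largest entries. Given all marks except the root rewards, it is at most $\delta$ with probability at most $C\delta$, because $R$ has a bounded density. By (4), the maximizers of $Q_n$ and $Q_k$ therefore differ with probability at most $C\rho^{k/2}$.

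**Lemma B.2.** For $n>k\geq0$, $\mathbb E\,\mathrm{Var}(V_n\mid\mathcal F_k)\ge c\rho^k$.

*Proof.* Fix a constant $j_0$. For $|v|=k$, let $\alpha(v)=w(v)$ if the first $(k-j_0)_+$ actions leading to $v$ follow the optimal $k$-step plan, and let $\alpha(v)=0$ otherwise. These coefficients are $\mathcal F_k$-measurable. Put
$$N=\sum_{|v|=k}\alpha(v)\sum_aU'(R_{v,a}).$$
Since $\mathbb EU'(R)=0$ and $\mathbb EU'(R)^2=\mathbb EU''(R)\le2$, we have $\mathbb E[N\mid\mathcal F_k]=0$ and $\mathbb EN^2\le2A^{j_0+1}\rho^k$.

Let $\mu_n(v)$ be the probability that the optimal $n$-step plan visits $v$. It equals $\sum_a\partial V_n/\partial R_{v,a}$. Integration by parts gives $\mathbb E[NV_n]=\mathbb E\sum_v\alpha(v)\mu_n(v)$.

Consider a walk that follows the $n$-step plan but moves with weights $p_i^2/\rho$. The last sum is $\rho^k$ times the probability that the two plans agree along this walk at all depths $d<k-j_0$. By Lemma A.1 for $\widetilde{\mathcal M}$, the expected probability of a disagreement is at most $C\sum_{d<k-j_0}\rho^{(k-d)/(2q)}$. For large $j_0$ this is at most $1/2$, so $\mathbb E[NV_n]\ge\rho^k/2$. Apply Cauchy–Schwarz to $N$ and $V_n-\mathbb E[V_n\mid\mathcal F_k]$. ∎

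### B.2 Two Properties of Depth-K Rules

Let $P_\pi$ be the transition operator of a depth-$K$ rule. For admissible $f$ and fixed $j$, $\Sigma^\pi P_\pi^jf=\Sigma^\pi f+O(\log S)$ w.h.p. We use this without further comment.

**Lemma B.3.** For a depth-$K$ rule $\pi$ and admissible $f$, $\;|\Sigma^\pi f-\Sigma^\pi\mathbb E[f\mid\mathcal F_K]|\preceq0$.

*Proof.* The function $f_0=f-\mathbb E[f\mid\mathcal F_K]$ is admissible. Given $\mathcal F_{j+K}$, the probabilities of visiting the depth-$j$ nodes are determined, and the values of $f_0$ there are independent and centered. Hence
$$\mathbb E(P_\pi^jf_0)^2\le(\max_ip_i)^j\,\mathbb E\mathcal M^j(f_0^2)\to0.$$
All higher moments are bounded by Lemma A.1, so $\|P_\pi^jf_0\|_*\to0$. Apply Lemma A.2 to $|P_\pi^jf_0|$ with $j$ large. ∎

**Lemma B.4 (Monotonicity).** Fix a node $v$ and all marks outside its subtree. The probability that $\pi^K$ visits $v$ is a nondecreasing function of $(V_k(v))_{1\le k<K}$. This remains true if the walk is killed whenever the margin of $Q_K$ is below $\delta$.

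*Proof.* At each ancestor of $v$, the $Q_K$-value of the action leading towards $v$ is nondecreasing in these variables. The values of the other actions do not depend on the subtree. ∎

In the next two proofs, $n>K$, $\Delta=\Delta_{K,n}$, and $\Gamma=\sum_a\pi(a\mid\cdot)G_n(\cdot,a)$. Constants do not depend on $K$, $n$ or $\pi$.

### B.3 Proof of Theorem 3.1(i)

Let $\pi=\pi^K$ and $n=2K$. Let $\tau_a$ be the value of $R_a$ at which $a$ ties with the best other action in $Q_K$. By (4), $\Gamma\le\Delta$. If $\Gamma>0$, the maximizer of $Q_n$ is a non-greedy action with $G_K\le\Delta$. Thus
$$\Gamma\le\Delta\sum_a\mathbf 1\{\tau_a-\Delta\le R_a\le\tau_a\}.$$

Fix a node $v$ at depth $K$ and all marks except $r=R_{v,a}$. This fixes $\tau=\tau_a(v)$ and $\Delta=\Delta(v)$. By Lemma B.4, the probability $\mu(r)$ of visiting $v$ is nondecreasing in $r$. Also $e^{-U(r')}\le e^{C(1+|r|)}e^{-U(r)}$ when $|r-r'|\le2$. For $\Delta\le1$, comparison with the interval $[\tau,\tau+1]$ gives
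$$\int_{\tau-\Delta}^{\tau}\mu(r)e^{-U(r)}dr\le\Delta\int_{\mathbb R}\mu(r)e^{C(1+|r|)}e^{-U(r)}dr.$$
For $\Delta>1$ this is immediate. Summing over $v$ and $a$,
$$\mathbb E[P_\pi^K\Gamma\mid\mathcal F_K]\le\mathbb E\Big[\mathcal M^K\Big(\Delta^2\sum_ae^{C(1+|R_a|)}\Big)\,\Big|\,\mathcal F_K\Big].$$
By Lemma A.1 and (4), the left side has $\|\cdot\|_*$ norm at most $C\rho^K$. Lemmas B.3 and A.2 give $\Sigma^\pi\Gamma\preceq C\rho^KT$. Since $e_{2K}\le C\rho^K$, Lemma A.3 completes the proof. ∎

### B.4 Proof of Theorem 3.1(ii)

A depth-$K$ rule is also a rule of every larger depth, so we may assume that $K$ exceeds any fixed constant.

*Step 1: hard states exist.* Put $\hat Q_a=\mathbb E[Q_n(\cdot,a)\mid\mathcal F_K]$ and $\xi_a=Q_n(\cdot,a)-\hat Q_a$. Lemmas B.2 and B.1 give $\mathbb E(\xi_2-\xi_1)^2\ge c\rho^K$ and $\|\xi_a\|_4\le C\rho^{K/2}$. By Hölder's inequality, $\mathbb E|\xi_2-\xi_1|\ge c\rho^{K/2}$.

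Let $\chi=\mathbb E[(\xi_2-\xi_1)_+\mid\mathcal F_K]$. The Paley–Zygmund inequality yields constants $c_0,c_1>0$ with
$$\mathbb P(\chi\ge2\epsilon_K)\ge c_0,\qquad\epsilon_K=c_1\rho^{K/2}.$$
For a constant $M$, define three events in $\mathcal F_K$:
$$\mathcal H=\{\mathbb E[G_n(\cdot,a)\mid\mathcal F_K]\ge\epsilon_K\text{ for all }a\},$$
$$E^+=\{\bar V_k\ge M\text{ for }1\le k<K\},\qquad E^-=\{\bar V_k\le M\text{ for }1\le k<K\}.$$
We claim that $\mathbb P(\mathcal H\cap E^+)\ge c_M\epsilon_K$.

For a large constant $M'$, with probability at least $c_0/2$, we have $\chi\ge2\epsilon_K$ and all the quantities $|P_a\bar V_k|$ and $|\mathbb E[P_a\bar V_{n-1}\mid\mathcal F_K]|$ are at most $M'$. This event does not involve the root rewards. Given it, take a large constant $M''$ and require
$$R_1\in[M'',M''+1],\qquad0\le\hat Q_1-\hat Q_2\le\epsilon_K,\qquad R_a\le0\ \ (a\ge3).$$
These conditions have conditional probability at least $c_M\epsilon_K$. They imply $E^+$, since $\bar V_k\ge R_1+P_1\bar V_{k-1}-\mathbb ED_k$. They also make $\hat Q_1$ maximal, so for every $a$,
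$$\mathbb E[G_n(\cdot,a)\mid\mathcal F_K]\ge\mathbb E[(Q_n(\cdot,2)-Q_n(\cdot,1))_+\mid\mathcal F_K]\ge\chi-\epsilon_K\ge\epsilon_K.$$
This proves the claim.

*Step 2: clear greedy choices lead to hard states.* Let $\delta=\rho^{K/4}$. Let $\hat P$ be the transition operator of $\pi^K$, killed when the margin is below $\delta$. By Lemma B.4, the probability of visiting a given node is at least as large for any subtree in $E^+$ as for any subtree in $E^-$. Therefore
$$\mathbb E[\hat P^K\mathbf 1_{\mathcal H}\mid\mathcal F_K]\ge\mathbb P(\mathcal H\cap E^+)\;\mathbb E[\hat P^K\mathbf 1_{E^-}\mid\mathcal F_K].$$
A union bound over the killing times and Lemma A.1 give
$$\|1-\hat P^K\mathbf 1_{E^-}\|_*\le C\,\mathbb P\big(\sup_k\bar V_k>M\big)^{1/q_0}+CK\delta^{1/q_0}.$$
Choose $M$ so that this is at most $1/2$ for large $K$. Lemmas B.3 and A.2 then give
$$c\,\epsilon_KT\preceq\Sigma^\pi\hat P^K\mathbf 1_{\mathcal H}.\tag{5}$$

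*Step 3: avoiding hard states is expensive.* Let $d$ be the probability that $\pi$ picks an action with $G_K\ge\delta$. For $0\le f\le1$ we have $\hat Pf\le P_\pi f+d$. Hence
$$\hat P^K\mathbf 1_{\mathcal H}\le P_\pi^K\mathbf 1_{\mathcal H}+\sum_{j<K}P_\pi^jd.$$
Because $\pi$ has depth $K$, $\mathbb E[\Gamma\mid\mathcal F_K]\ge\epsilon_K\mathbf 1_{\mathcal H}$. By (4), $d\le2\Gamma/\delta+\mathbf 1\{\Delta>\delta/2\}$. Markov's inequality with a high moment bounds the $\|\cdot\|_*$ norm of this indicator by $C\rho^K$. Combining these facts with (5) and Lemmas B.3 and A.2,
$$c\,\epsilon_KT\preceq\Big(\frac1{\epsilon_K}+\frac{2K}{\delta}\Big)\Sigma^\pi\Gamma+CK\rho^KT.$$
For large $K$ we have $2K/\delta\le1/\epsilon_K$ and $CK\rho^K\le c\,\epsilon_K/2$. Thus $c\rho^KT\preceq\Sigma^\pi\Gamma$. Choose $n$ with $e_n\le c\rho^K/4$ and apply Lemma A.3. ∎

## C Technical Details of Section 3.2

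Only Assumption 2.2 is used here. Put $\bar r=\sup_j\mathbb E\mathcal M^jZ$, which is finite by Lemma A.1.

### C.1 Moments and Support

**Lemma C.1.** For every $q$, $\sup_n\|Y_n\|_q<\infty$. Moreover,
$$j\,\mathbb ER\le\mathbb EX_{n+j}-\mathbb EX_n\le j\bar r+C.\tag{6}$$

*Proof.* We start with the argument of Dekking and Host (1991). The variable $X_n$ is the maximum of $A$ i.i.d. variables $\Xi_a$ with mean $\mathbb ER+\mathbb EX_{n-1}$. So
$$d_n:=g_n-\mathbb ER\ge\tfrac12\mathbb E|\Xi_1-\Xi_2|\ge\tfrac12\mathbb E|\Xi_1-\mathbb E\Xi_1|,$$
and therefore $\mathbb E|Y_n|\le4Ad_n$.

Take $q$ large and put $y_n=\|Y_n\|_q$. We have $|Y_n|\le\max_a|R_a|+|g_n|+\mathcal M|Y_{n-1}|$. By (1),
$$y_n\le C(1+d_n)+\eta y_{n-1}+\big\|\min(|Y_n|,Ay_{n-1}/\kappa_q)\big\|_q.$$
The last term is at most $Cd_n^{1/q}y_{n-1}^{1-1/q}$. Young's inequality gives $y_n\le\frac{1+\eta}2y_{n-1}+C(1+d_n)$.

Next, $X_{n+j}\le\sum_{i<j}\mathcal M^iZ+\mathbb EX_n+\mathcal M^j|Y_n|$. Lemma A.1 gives $\mathbb EX_{n+j}-\mathbb EX_n\le j\bar r+Cy_n$. Summing the recursion for $y$ now yields
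$$\sum_{i=1}^jy_{n+i}\le C_1(j+y_n)\qquad\text{for all }n,j.$$
With $j=\lceil2C_1\rceil$, some $1\le i\le j$ has $y_{n+i}\le C_1+y_n/2$. So $y$ is bounded along a subsequence with gaps at most $j$, and the display bounds the remaining terms. Inequality (6) follows. ∎

Draw an index $J$ from $p$, and let $\Pi_k(x,\cdot)$ be the density of
$$R+p_Jx+\sum_{i\ne J}p_iY^{(i)}-g_k.$$

**Lemma C.2.** For every $M$ there are $c_M>0$ and $k_0\ge1$ such that $\Pi_k\ge c_M$ on $[-M,M]^2$ for all $k>k_0$.

*Proof.* First, $\bar r<\sup I$. This is clear if $\sup I=\infty$. Otherwise, for $r$ close to $\sup I$, Lemma A.1 gives
$$\bar r\le r+C(\sup I-r)\,\mathbb P(Z>r)^{1/q_0}<\sup I.$$

Next we show that, for fixed $\varepsilon>0$, $\mathbb P(|Y_n-y|\le\varepsilon)$ is bounded below for $y$ in a bounded set and $n$ large. Let $\Theta=\mathcal M^jY_{n-j}$ and
$$r=(\mathbb EX_n-\mathbb EX_{n-j}+y-\Theta)/j.$$
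We have $\mathbb E|\Theta|\le C$. By (6), for a large fixed $j$, the number $r$ lies in a fixed compact subinterval $I'$ of $I$ with probability at least $3/4$. If every reward at depth less than $j$ equaled $r$, then $Y_n$ would equal $y$. Hence
$$|Y_n-y|\le\sum_{|v|<j}w(v)\max_a|R_{v,a}-r|.$$
These weights sum to at most $A^j$. Choose a finite set of nodes such that, with probability at least $3/4$, the terms outside it total at most $\varepsilon/2$ for every $r\in I'$. The rewards in this set are independent of $\Theta$ and of those terms. They all lie within $\varepsilon/(2A^j)$ of $r$ with probability bounded below. This proves the claim.

Finally, $\max_ip_i<1$ almost surely. So with probability bounded below, some index $i\ne J$ has $p_i\ge c$ and the rest of the sum defining $\Pi_k$ is bounded. Apply the claim to $Y^{(i)}$. With probability bounded below, the value of $R$ needed to move from $x$ to $y$ lies in a fixed compact subinterval of $I$. The density of $R$ is bounded below there. ∎

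### C.2 Forgetting the Terminal Condition

**Lemma C.3.** There is $\lambda_0<1$ with $\mathbb E|\phi_n(Y_n)-\mathbb E\dot X_n|\le C\lambda_0^n$.

*Proof.* We adapt the two-copy argument from nonlinear filtering (Douc et al., 2009). Let $\xi_k$ be the Markov chain with $\xi_0=z(Z-\mathbb EZ)$ and transition densities $\Pi_k$. Call a time $k\ge1$ *bad* if $|\xi_k|>M$ or $\Pi_k(\xi_{k-1},\xi_k)>M$. Let $N_n$ count the bad times up to $n$.

*Bad times are rare.* Put $\Lambda=(8A^2)^4$. Choose $q$ with $2\Lambda\,\mathbb Ep_J^q\le1$, and let $\Psi(x)=1+|x/M|^q$. Then
$$\Psi(\xi_k)\Lambda^{\mathbf 1\{k\text{ bad}\}}\le1+\Lambda\mathbf 1\{\Pi_k(\xi_{k-1},\xi_k)>M\}+2\Lambda|\xi_k/M|^q.$$
By Lemma C.1, $\mathbb E[|\xi_k|^q\mid\xi_{k-1}=x]\le2\,\mathbb Ep_J^q\,|x|^q+C$. The set $\{y:\Pi_k(x,y)>M\}$ has Lebesgue measure at most $1/M$. Its conditional probability therefore tends to zero uniformly as $M\to\infty$, because $\xi_k$ is $R$ plus an independent variable.

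For large $M$, the conditional mean of the right side is thus at most $2\Psi(\xi_{k-1})$. Iterating,
$$\mathbb E[(1+|Z|)\Lambda^{N_n}]\le C2^n.\tag{7}$$

*Good times give cancellation.* Let $\nu_k$ be the law of $Y_k$, and let $\sigma_k=\phi_k\nu_k$. By (3), both measures evolve under the kernel $\Pi_k(x,y)H_k(y)$. The signed measure
$$\omega_k=\sigma_k\otimes\nu_k-\nu_k\otimes\sigma_k$$
evolves under the product kernel. Its first marginal is $(\phi_k-\mathbb E\dot X_k)\nu_k$, so it suffices to bound its total variation.

The measure $\omega_{k-1}$ is antisymmetric. So for $k>k_0$ we may subtract from the product kernel the term
$$c_M^2\,\mathbf 1\{x,x',y,y'\in[-M,M]\}\,H_k(y)H_k(y'),$$
which is symmetric in $(x,x')$. By Lemma C.2 the remaining kernel is nonnegative.

Take an independent copy of the chain, marked with primes. The subtraction multiplies the kernel by at most $\vartheta=1-c_M^2/M^2$ whenever neither chain is bad at time $k-1$ or $k$. Therefore
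$$\|\omega_n\|_{TV}\le\mathbb E\Big[(|Z|+|Z'|)\prod_{k\le n}H_k(\xi_k)H_k(\xi'_k)\;\vartheta^{(n-k_0-2N_n-2N_n')_+}\Big].$$
Summing over maximizing actions as in (3) gives $\mathbb E\prod_kH_k(\xi_k)=1$ and $\mathbb E[|Z|\prod_kH_k(\xi_k)]=\mathbb E\sum_{|v|=n}\mu(v)|Z(v)|\le C$. So the event $N_n+N_n'\le n/4$ contributes at most $C\vartheta^{n/2}$. By (7) and $H_k\le A$, its complement contributes at most $CA^{2n}4^n\Lambda^{-n/4}=C2^{-n}$. ∎

### C.3 Proof of Theorem 3.2

Let $k=n-d$ and $\zeta=\dot X_k-\phi_k(Y_k)$. By (2),
$$\dot X_n-\mathbb E\dot X_k=\sum_{|v|=d}\mu(v)\zeta(v)+\sum_{|v|=d}\mu(v)\big(\phi_k(Y_k(v))-\mathbb E\dot X_k\big).$$
By conditional independence, Hölder's inequality and Lemma A.1, the first sum has second moment at most
$$\mathbb E\Big[\max_{|v|=d}w(v)\cdot\mathcal M^d(\zeta^2)\Big]\le C\kappa_{q_0}^{d/q_0}.$$
Since $\mu\le w$, Lemma C.3 bounds the $L^1$ norm of the second sum by $CA^d\lambda_0^{n-d}$.

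Take $d=\lfloor\delta n\rfloor$ with $\delta>0$ small, so that both bounds decay exponentially. Integrating over $z$ shows that $\|D_n-\mathbb ED_n\|_1$ decays exponentially. Interpolation with the uniform $L^{2q_0}$ bound gives $e_n\le C\lambda^n$. Apply Lemma A.3 with $n=K$, noting that $G_K=0$ under $\pi^K$. ∎

### C.4 Proof of Corollary 3.3

(a) Every action the policy can select has $G_K\le(V_K-v_K-x)_+$. This function is admissible. By Lemma C.1 with $z=1$, its $\|\cdot\|_*$ norm is at most $C_rx^{-r}$. Apply Lemmas A.2 and A.3.

(b) On the tree, the variables $Q_K(\cdot,a)$ are i.i.d. and have no atoms. Choose $x<x'$ such that $\mathbb P(Q_K(\cdot,a)<x)>0$ and $\mathbb P(Q_K(\cdot,a)<x')$ is as small as we wish. Then $\mathbb P(V_K<x)>0$.

By the truncation and exploration in the proof of Lemma A.2, the values of $V_K$ at any fixed number of states converge jointly to independent copies of the tree value. So w.h.p. $\min_sV_K(s)<x$, and hence every $\gamma_t<x$.

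The policy is therefore uniform over all actions unless $\min_aQ_K(s,a)<x$. Bound this indicator by a Lipschitz function with values in $[0,1]$ that vanishes when $\min_aQ_K\ge x'$. Its $\|\cdot\|_*$ norm can be made smaller than $\varepsilon/2$, and Lemma A.2 completes the proof. ∎
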